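# Worst-Case Optimal Time for Modal Fixpoint Logic with One Alternation, Converse, or One Nominal

Claude

*Autonomous unpublished manuscript*

Pratt-style pruning decides modal logic with eventualities in time $2^{O(n)}$, where $n$ is the size of the formula. The same bound is known for the guarded alternation-free $\mu$-calculus. We show that it fails once this calculus is given one alternation of fixed points, converse modalities, or a single nominal. For each extension, satisfiability has deterministic worst-case time complexity $2^{\Theta(n\log n)}$. The lower bound needs no complexity assumption and applies to all deterministic algorithms. The upper bound holds for the $\mu$-calculus with converse, bounded alternation depth, and a bounded number of nominals. If the alternation depth is unbounded, unsatisfiability is still in nondeterministic time $2^{O(n\log n)}$.

## 1 Introduction

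A decision procedure for a modal fixpoint logic is usually called worst-case optimal if it runs in exponential time and the logic is EXPTIME-hard. This convention goes back to PDL, where Fischer and Ladner [8] prove hardness and Pratt [19] gives a procedure running in time $2^{O(n)}$. Kaminski and Smolka [13] explain the structure of such procedures for K\*, the basic modal logic with eventualities. A graph tableau has at most one node per set of formulas, and pruning decides satisfiability in time polynomial in the tableau. They single out converse and nominals as obstacles to their theory. Hausmann, Schröder, and Egger [12] obtain the bound $2^{O(n)}$ for the guarded alternation-free $\mu$-calculus.

For stronger logics the known procedures are slower. At fixed alternation depth, Safra's determinization [20] and recent parity game algorithms [3] give time $2^{O(n\log n)}$; see [11]. The procedures of Vardi [25] for converse and of Sattler and Vardi [21] for converse and nominals store a binary relation on formulas at every state, so their exponent is at least quadratic.

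Is this loss necessary? Michel [16] shows that complementing Büchi automata requires $2^{\Omega(n\log n)}$ states. This leaves room for procedures that build no such automaton, and much work has gone into avoiding Safra's construction [14]. The related running-time bounds for Muller and Rabin games [3, 4] assume the Exponential Time Hypothesis, a refutation of which has since been announced [18]. The unconditional time bounds we know for the $\mu$-calculus are inherited from PDL and cannot separate the two logics.

We show that the loss to $2^{\Theta(n\log n)}$ is necessary and that, at bounded alternation depth, converse and a bounded number of nominals cause no further loss. Let $\mathsf L_0$ be the guarded alternation-free $\mu$-calculus.

| Logic | Worst-case time for satisfiability |
|---|---|
| K\*, PDL, $\mathsf L_0$ | $2^{O(n)}$ [19, 12] |
| $\mathsf L_{\rm alt}$: $\mathsf L_0$ with alternation depth two | $2^{\Theta(n\log n)}$ |
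| $\mathsf L_{\rm conv}$: $\mathsf L_0$ with converse | $2^{\Theta(n\log n)}$ |
| $\mathsf L_{\rm nom}$: $\mathsf L_0$ with one nominal | $2^{\Theta(n\log n)}$ |

Thus no polynomial-time pruning of Pratt-style tableaux decides any of the three extensions. To our knowledge, the three lower bounds and the upper bounds with converse and nominals are new.

The lower bound rests on the observation that a formula of size $O(n)$ can control $n\log n$ bits of memory. The memory is not written into the states of the model. It lies in the way fixed point obligations are passed along a path, and a false report of its content creates an obligation that is never discharged.

The upper bound equips each tableau node with the relative order of the Streett–Emerson signatures [23] of its formulas. Geffert and Okhotin [9] obtain a similar saving for two-way alternating automata on finite words. Checking local order constraints for infinite descent is familiar from size-change termination [15, 1] and constraint automata [6].

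Sections 2 and 3 fix the logic and an encoding of computations. Sections 4 and 5 construct the memory, and Section 6 derives the lower bounds. Sections 7 to 9 develop the decision procedure. Section 10 lists the cases that remain open.

## 2 Formulas and Models

**Formulas** are given by

$$s ::= p\mid\neg p\mid X\mid s\vee s\mid s\wedge s\mid\Diamond s\mid\Box s\mid\Diamond^- s\mid\Box^- s\mid\mu X.s\mid\nu X.s$$

where $p$ is a **predicate** and $X$ a **variable**. Some predicates are **nominals**. A **model** $\mathcal M$ has a nonempty set of states, a transition relation $\to$, and a set of states for each predicate. A nominal holds at exactly one state. The **converse** modalities $\Diamond^-,\Box^-$ refer to predecessors.

We write $\Box^*s$ for $\nu X.(s\wedge\Box X)$ with $X$ fresh, and $\Box^m$ for $m$ consecutive boxes. We use $\top$, $\bot$, and implications with propositional antecedents as abbreviations. Input formulas are closed and bind each variable once. The **size** of a formula is the number of nodes of its syntax tree. Logarithms are binary.

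A formula is **guarded** if every variable occurrence is separated from its binder by a modality. Let $\rhd$ be the least transitive relation such that $X\rhd Y$ whenever $X$ is free in the fixed point formula binding $Y$. Let $d(X)$ be the greatest number of variables in a $\rhd$-chain that starts with $X$ and alternates between $\mu$ and $\nu$. The **alternation depth** is the greatest $d(X)$, or $1$ if there are no variables. Formulas of depth $1$ are **alternation-free**.

A **priority map** $\Omega$ gives odd numbers to $\mu$-variables, even numbers to $\nu$-variables, and $0$ to all other subformulas, such that $X\rhd Y$ implies $\Omega(X)\ge\Omega(Y)$. Choosing $\Omega(X)\in\{d(X)-1,d(X)\}$ yields priorities bounded by the alternation depth.

The **evaluation game** has positions $(w,t)$, where $w$ is a state and $t$ a subformula. Eve chooses at disjunctions and diamonds, and Adam at conjunctions and boxes. From a fixed point formula or its variable, Adam moves to the body. Eve wins at a true literal and loses at a false one. At other positions, a player who cannot move loses. Eve wins an infinite play if the greatest priority occurring infinitely often is even.

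We use two standard facts [2]. First, $\mathcal M,w\models s$ if and only if Eve wins from $(w,s)$, and she has one positional strategy that wins from all her winning positions. Second, formulas without converse and nominals are invariant under unraveling.

## 3 Streams

This section is a variant of the encoding of Fischer and Ladner [8].

Let $B$ be an alternating Turing machine with one tape of $m\ge3$ cells and a given initial configuration. The end cells are marked, and no transition leaves the tape. Each control state is of one of three kinds:

- A **deterministic** state has one transition for each tape symbol.
- A **choice** state, existential or universal, has two transitions, which change only the control state.
- The **rejecting** state has no transition.

The initial control state is deterministic and occurs only in the initial configuration, where the head is on the first cell. The machine may return to this configuration.

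Configurations are words in $\Gamma^m$, where $\Gamma$ consists of the tape symbols and the pairs of a control state and a tape symbol. A **stream** is the concatenation $\gamma_0\gamma_1\dots$ of the configurations of an infinite computation. All streams begin with the same symbols $e_0\dots e_m$. The symbol $\sigma:=e_0$ marks exactly the beginnings of initial configurations. A **round** extends from one occurrence of $\sigma$ up to the next.

Let $\mathrm{nx}(a,b,c)\subseteq\Gamma$ be the possible next contents of a cell that contains $b$ and has neighbors $a$ and $c$. This set is empty if $b$ carries the rejecting state. A sequence is a stream if and only if it begins with $e_0\dots e_m$ and

$$\gamma_{i+m+1}\in\mathrm{nx}(\gamma_i,\gamma_{i+1},\gamma_{i+2})\qquad\text{for all }i\ge0.$$

Triples that straddle two configurations do no harm, since no head moves across the boundary.

We take the symbols of $\Gamma$ as predicates. Let $\mathit{one}$ say that exactly one of them holds. Let $\mathit{next}_{abc}$ be $\Box\bigvee\mathrm{nx}(a,b,c)$, conjoined with $\Diamond\gamma$ for both $\gamma\in\mathrm{nx}(a,b,c)$ if $b$ carries a universal state. Define

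$$\begin{aligned}
\mathit{init}&:=e_0\wedge\Box(e_1\wedge\Box(\dots\wedge\Box e_m))\\
\mathit{local}&:=\mathit{one}\wedge\Diamond\top\wedge\textstyle\bigwedge_{a,b,c}\bigl(a\Rightarrow\Box(b\Rightarrow\Box(c\Rightarrow\Box^{m-2}\mathit{next}_{abc}))\bigr)\\
\mathit{control}&:=\mathit{init}\wedge\Box^*\bigl(\mathit{local}\wedge\mu W.(\sigma\vee\Box W)\bigr).
\end{aligned}$$

For fixed $B$, the formula $\mathit{control}$ has size $O(m)$ and belongs to $\mathsf L_0$.

**Lemma 3.1** Let $\mathcal M,w\models\mathit{control}$. Every finite path from $w$ can be extended, and every infinite path from $w$ spells a stream with infinitely many rounds. If the next symbol on a path is the outcome of a universal choice, the path can be extended with either outcome.

**Proof** The conjuncts $\mathit{init}$ and $\mathit{local}$ express the characterization of streams and provide the required successors. The least fixed point says that every infinite path meets $\sigma$. ∎

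**Lemma 3.2** Fix a strategy for the existential choices of $B$ under which every computation has infinitely many rounds. Then the tree of nonempty prefixes of the resulting streams satisfies $\mathit{control}$ at its root.

**Proof** Label each prefix with its last symbol. Every branch spells a stream that follows the strategy. The two outcomes of a universal choice differ in a single cell, so they appear as children of the same prefix. ∎

## 4 Registers

Fix a language $L\in\mathrm{DTIME}(2^{O(n\log n)})$. By Chandra, Kozen, and Stockmeyer [5], $L$ is accepted by an alternating machine $A$ in space $O(n\log n)$. We may assume that $A$ has a read-only input tape, a binary work tape, and only halting computation paths.

Let $x$ be an input with $|x|\ge2$. Put $r:=c_L|x|$, where the integer constant $c_L$ is so large that $r\lfloor\log r\rfloor$ work cells suffice. We divide the work tape into $r$ **words**, each holding a value below $q:=2^{\lfloor\log r\rfloor}$. The **complement** of a value $i$ is $\bar\imath:=q-1-i$.

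We construct a machine $B$ with only $m:=4r$ cells that simulates $A$. It has no room for the words, so it guesses a word whenever it needs one. It also leaves marks in its stream against which the guesses can be checked.

We name the cells of $B$

$$\mathsf{in}_i,\quad\mathsf{out}_i,\quad\mathsf{reg}_i,\quad\mathsf{reg}'_i\qquad(i<r).$$

The **track** of a cell is the set of stream positions that represent it. Consecutive positions of a track are $m$ apart. The machine has three disjoint sets of special control states, called *cut*, *from*, and *to* states. They occur only in the following instructions.

- $\mathrm{cut}(y)$: move to cell $y$ and spend one configuration in a *cut* state.
- $\mathrm{pass}(y,y')$: move to $y$ and spend one configuration in a *from* state. Then move to $y'$ and spend one configuration in a *to* state.

For a word index $z<r$ we define:

- $\mathrm{write}(z,i)$: execute $\mathrm{cut}(\mathsf{reg}_z)$, $\mathrm{cut}(\mathsf{reg}'_z)$, $\mathrm{pass}(\mathsf{in}_i,\mathsf{reg}_z)$, and $\mathrm{pass}(\mathsf{in}_{\bar\imath},\mathsf{reg}'_z)$.
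- $\mathrm{read}(z)$: choose $j<q$ existentially, execute $\mathrm{pass}(\mathsf{reg}_z,\mathsf{out}_j)$ and $\mathrm{pass}(\mathsf{reg}'_z,\mathsf{out}_{\bar\jmath})$, and return $j$.

A round of $B$ has five phases.

1. Execute $\mathrm{write}(z,0)$ for all $z<r$.
2. Simulate $A$ on $x$. For each step, read the word under the work head, perform the step with the returned value, and write the resulting word. Choices of $A$ become choices of $B$ of the same kind. Reject if $A$ rejects or one of its heads leaves its tape. Go on to phase 3 if $A$ accepts.
3. Cut all cells $\mathsf{reg}_i$, $\mathsf{reg}'_i$, and $\mathsf{in}_i$.
4. Execute $\mathrm{pass}(\mathsf{out}_j,\mathsf{in}_i)$ for all $i<j<q$.
5. Cut all cells $\mathsf{out}_i$ and restore the initial configuration.

The machine stores $x$, the kind of each cell, and a fixed number of counters of $O(\log r)$ bits. With a sufficiently large alphabet this fits into $m$ cells. Only the initial configuration of $B$ depends on $x$.

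A read of $z$ is **honest** if it returns the value of the latest write to $z$. A round is honest if all its reads are.

**Lemma 4.1** If $x\in L$, then $B$ has an existential strategy that is the same in every round and under which every computation consists of infinitely many honest rounds.

**Proof** Read honestly and follow a fixed accepting strategy of $A$. ∎

**Lemma 4.2** Let $x\notin L$ and $\mathcal M,w\models\mathit{control}$. Then there is an infinite path from $w$ on which no round is honest.

**Proof** We build the path with Lemma 3.1, one round at a time. As long as the reads of the round are honest, phase 2 follows a computation of $A$ on $x$. At universal choices we select a successor from which $A$ does not accept. Existential choices preserve this property automatically. If all reads were honest, the simulation would end in rejection, which does not occur in a stream. Hence some read is dishonest. After it we continue arbitrarily, and the round ends by Lemma 3.1. ∎

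## 5 Traces

Let $\mathit{cut}$, $\mathit{from}$, and $\mathit{to}$ be the disjunctions of the symbols carrying the respective control states. Let $\mathit{in}$ be the disjunction of the symbols marked as cells of kind $\mathsf{in}$. Let $o$ be a nominal. We define

$$\begin{aligned}
\mathit{jump}&:=\mathit{from}\Rightarrow\mu Z.\Box\bigl((\mathit{to}\Rightarrow X)\wedge(\neg\mathit{to}\Rightarrow Z)\bigr)\\[2pt]
t_{\rm alt}&:=\mu X.\nu Y.\bigl(\mathit{jump}\wedge((\mathit{in}\vee\neg\mathit{cut})\Rightarrow\Box^mY)\bigr)\\
t_{\rm conv}&:=\mu X.\bigl(\mathit{jump}\wedge(\mathit{in}\Rightarrow(\Box^-)^mX)\wedge((\neg\mathit{in}\wedge\neg\mathit{cut})\Rightarrow\Box^mX)\bigr)\\
t_{\rm nom}&:=\mu X.\bigl(\mathit{jump}\wedge(\neg\mathit{cut}\Rightarrow\Box^mX)\bigr)
\end{aligned}$$

and

$$\begin{aligned}
s_{\rm alt}&:=\mathit{control}\wedge\Box^*t_{\rm alt}\\
s_{\rm conv}&:=\mathit{control}\wedge\Box^*t_{\rm conv}\\
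s_{\rm nom}&:=\mathit{control}\wedge\Box^*t_{\rm nom}\wedge\Box^*(\sigma\Rightarrow o).
\end{aligned}$$

Let $\xi$ range over alt, conv, and nom. The formula $s_\xi$ belongs to $\mathsf L_\xi$ and has size $O(|x|)$.

A **jump** in a model leads from a *from* state along a path to the first subsequent *to* state. A **slide** moves $m$ transitions as the remaining conjuncts of $t_\xi$ prescribe. Outside the $\mathsf{in}$-tracks, slides go forward and cannot start at a cut. On the $\mathsf{in}$-tracks the three cases differ:

- For alt, slides go forward and ignore cuts.
- For conv, slides go backward and ignore cuts.
- For nom, slides go forward and cannot start at a cut.

A **trace** is a sequence of consecutive jumps and slides. For alt, a trace is **forbidden** if it has infinitely many jumps. For conv and nom, every infinite trace is forbidden.

**Lemma 5.1** If a forbidden trace starts at $v$, then $t_\xi$ fails at $v$. If a model has no forbidden trace and every infinite path from a *from* state meets a *to* state, then $t_\xi$ holds everywhere.

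**Proof** Give priority $1$ to $X$ and $Z$ and priority $0$ to $Y$. At an implication, Eve wins if the antecedent is false and must choose the consequent otherwise. Hence Adam can make the play follow any trace, and a forbidden trace makes him win.

Conversely, if Eve plays in this way, she wins all finite plays. An infinite play that she loses either follows a forbidden trace or eventually unfolds only $Z$. The second hypothesis excludes the latter. ∎

**Lemma 5.2 (Completeness)** If $x\in L$, then $s_\xi$ is satisfiable.

**Proof** Let $\mathcal T$ be the tree obtained from Lemmas 4.1 and 3.2. It satisfies $\mathit{control}$, and on every branch each *from* state is followed by a *to* state. Slides in $\mathcal T$ preserve the track, and jumps correspond to pass instructions. The jumps of a trace therefore cycle through three kinds: from $\mathsf{in}$ to a register, from a register to $\mathsf{out}$, and from $\mathsf{out}$ to $\mathsf{in}$.

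Suppose a trace jumps from $\mathsf{in}_i$ to a register and later jumps again. In between it slides forward without passing a cut. Hence the register has not been rewritten, and the round has not ended. The second jump thus belongs to an honest read of the value written, and it leads to $\mathsf{out}_i$. The next jump, if any, leads to $\mathsf{in}_{i'}$ with $i'<i$. So every trace has finitely many jumps. This settles alt.

In the other cases, an infinite trace would eventually slide on one track. It cannot slide backward forever, since $\mathcal T$ is a tree. It cannot slide forward forever, since every track is cut in every round. By Lemma 5.1, $t_\xi$ holds throughout $\mathcal T$. This settles conv.

For nom, keep only the first round of $\mathcal T$, redirect the transitions into the second round to the root, and let $o$ name the root. The unraveling of this model is $\mathcal T$, because the strategy is the same in every round. Hence the root satisfies $\mathit{control}\wedge\Box^*t_{\rm nom}$. It is also the only state satisfying $\sigma$. ∎

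A **detour at $i$** in a round is a finite trace with three jumps that runs along the round. It starts on track $\mathsf{in}_i$ before phase 3, ends on track $\mathsf{in}_i$ in phase 4, and has no slide on an $\mathsf{in}$-track. A detour is a trace for all three values of $\xi$.

**Lemma 5.3** Every dishonest round has a detour.

**Proof** Suppose a read of $z$ returns $j$ although the latest write stored $i\ne j$. If $i<j$, take the jump of this write from $\mathsf{in}_i$ to $\mathsf{reg}_z$. Slide to the read, jump to $\mathsf{out}_j$, slide to phase 4, and take $\mathrm{pass}(\mathsf{out}_j,\mathsf{in}_i)$. No cut intervenes. If $i>j$, then $\bar\imath<\bar\jmath$, and we use $\mathsf{reg}'_z$ in the same way. ∎

**Lemma 5.4 (Soundness)** If $s_\xi$ is satisfiable, then $x\in L$.

**Proof** Suppose $\mathcal M,w\models s_\xi$ and $x\notin L$. By Lemmas 4.2 and 5.3, some infinite path from $w$ has a detour in every round. All states of the path satisfy $t_\xi$. We contradict Lemma 5.1 by finding a forbidden trace.

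*Case alt.* For some $i$, infinitely many rounds have a detour at $i$. Slide forward along $\mathsf{in}_i$ and take one such detour in each of these rounds.

*Case conv.* Take a detour, slide backward along its $\mathsf{in}$-track to the state where it started, and repeat.

*Case nom.* The first states of the first two rounds both satisfy $o$, so the first round is a cycle in $\mathcal M$. Take its detour, say at $i$. Then slide forward along $\mathsf{in}_i$ around the cycle to the start of the detour. This is possible because $\mathsf{in}_i$ is cut only in phase 3. Repeat. ∎

## 6 Lower Bounds

**Theorem 6.1** Every language in $\mathrm{DTIME}(2^{O(n\log n)})$ reduces to satisfiability in each of $\mathsf L_{\rm alt}$, $\mathsf L_{\rm conv}$, and $\mathsf L_{\rm nom}$. The reductions run in polynomial time and produce formulas of linear size over a fixed finite vocabulary.

**Proof** Map $x$ to $s_\xi$ and apply Lemmas 5.2 and 5.4. ∎

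**Theorem 6.2** There is an $\varepsilon>0$ such that no deterministic algorithm decides satisfiability for any of the three logics in time $O(2^{\varepsilon n\log n})$. Here $n$ may be the size of the formula or its length in bits.

**Proof** By the time hierarchy theorem [10], some language lies in $\mathrm{DTIME}(2^{3n\log n})$ but not in $\mathrm{DTIME}(2^{n\log n})$. Theorem 6.1 maps its inputs of length $n$ to formulas of size and bit length at most $cn$, for a constant $c$. An algorithm with $\varepsilon=1/(2c)$ would decide the language in time $2^{(1/2+o(1))n\log n}$, a contradiction. ∎

The theorem also holds for random access machines, since polynomial simulation overhead affects only $\varepsilon$.

**Corollary 6.3** The following holds for each of the three logics.

1. Satisfiability cannot be decided by building a tableau in time $2^{O(n)}$ and pruning it in polynomial time.
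2. No polynomial-time translation into PDL or $\mathsf L_0$ produces equisatisfiable formulas of size $o(n\log n)$.

**Proof** Either would give a decision procedure running in time $2^{o(n\log n)}$. For (2), use the bound $2^{O(n)}$ of [19, 12]. ∎

The construction also applies to the synthesis problem for which Safra's construction is commonly used. In a **Büchi specification game**, Adam and Eve take turns choosing letters. Adam wins if a given nondeterministic Büchi automaton accepts the resulting infinite word.

**Corollary 6.4** There are a fixed alphabet and an $\varepsilon>0$ such that no deterministic algorithm decides Büchi specification games with $n$ automaton states in time $O(2^{\varepsilon n\log n})$.

**Proof** Let Adam choose bits and Eve symbols of $\Gamma$. The automaton accepts in four cases:

- Eve's symbols do not form a stream.
- The outcome of a universal choice disagrees with Adam's preceding bit.
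- The symbol $\sigma$ occurs finitely often.
- There is a forbidden trace for alt.

Each case needs a counter up to $m+1$ and constant further information, so $O(m)$ states suffice. If $x\in L$, Eve wins by the proof of Lemma 5.2. If she wins, the tree of her strategy satisfies $s_{\rm alt}$ by Lemmas 3.2 and 5.1, so $x\in L$. Conclude as in Theorem 6.2. ∎

## 7 Signatures

We turn to the upper bound. Fix a formula $s$ of size $n$ and alternation depth $d$. It may contain converse and need not be guarded. Let $O$ be the set of its nominals, $\ell:=|O|$, and let $\mathcal F$ consist of $O$ and the subformulas of $s$. Put $k:=\lceil d/2\rceil$ and fix a priority map with values at most $2k$.

The **levels** $h=1,\dots,k$ stand for the odd priorities $p_h:=2(k-h)+1$. For tuples of length $k$, we write $\ge_h$, $>_h$, and $\approx_h$ for the lexicographic comparisons of the first $h$ components. The relation $\approx_0$ always holds. Let $h(t)$ be the number of levels with $p_h\ge\Omega(t)$.

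An **annotation** of a model assigns to each state $w$ a set $H(w)\subseteq\mathcal F$, and to each position $(w,t)$ a $k$-tuple of ordinals, its **signature**. A move from $(w,t)$ to $(v,u)$ is **legal** if $u\in H(v)$ and the first signature is $\ge_{h(t)}$ the second, strictly if $\Omega(t)$ is odd. The annotation is **valid** if for every $w$ and $t\in H(w)$:

1. If $t$ is a literal, it is true at $w$.
2. If Eve moves at $(w,t)$, she has a legal move.
3. If Adam moves at $(w,t)$, all his moves are legal.

**Lemma 7.1** Let some edges of a directed graph be called strict, and suppose that no path has infinitely many strict edges. Then the vertices can be given ordinal ranks that do not increase along edges and decrease along strict edges.

**Proof** Put $a\succ b$ if a path containing a strict edge leads from $a$ to $b$. There is no infinite $\succ$-descending sequence. Take the rank $\rho(a):=\sup\{\rho(b)+1\mid a\succ b\}$. ∎

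The next lemma is the signature argument of [23].

**Lemma 7.2** If a valid annotation has $s\in H(w)$, then $s$ holds at $w$. If $s$ holds at $w$, there is such an annotation in which every $H(v)$ contains the nominals of $O$ true at $v$.

**Proof** For the first claim, let Eve make legal moves. She wins all finite plays. If the greatest priority recurring in an infinite play were $p_h$, the signatures would eventually be $\ge_h$-decreasing, strictly infinitely often. This is impossible for tuples of ordinals.

For the second claim, let $H$ describe Eve's winning positions and fix a positional winning strategy. For each level $h$, consider the moves consistent with the strategy that leave winning positions of priority at most $p_h$. Call a move strict if it leaves a position of priority $p_h$. Since the strategy wins, Lemma 7.1 applies. Use the resulting rank as component $h$ of the signature. ∎

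## 8 Ordered Clauses

A **pattern** on a finite set $J$ is a family of relations $\ge_1,\dots,\ge_k$ induced by some map $J\to\mathbb Q^k$. We say that the map **realizes** the pattern. Tuples of ordinals also induce patterns. A pattern is described by listing $J$ in lexicographic order and recording, for neighbors in the list, the first component in which they differ, if any. So there are at most $|J|!\,(k+1)^{|J|}$ patterns.

**Lemma 8.1** A realization of the restriction of a pattern to a nonempty subset extends to a realization of the whole pattern.

**Proof** Add one element at a time. Find an old element that agrees with it on the most components, say $g$, and copy these components. If $g<k$, choose component $g+1$ in the prescribed position relative to the old elements with the same first $g$ components. This is possible since $\mathbb Q$ is dense and has no endpoints. The remaining components are arbitrary. ∎

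From now on let $J:=(\{\bullet\}\cup O)\times\mathcal F$ and $N:=|J|\le2(\ell+1)n$. The **item** $(\bullet,t)$ stands for $t$ at the current state, and $(o,t)$ for $t$ at the state named $o$. Legality of a move depends only on membership and comparisons, so it makes sense for patterns.

An **ordered clause** consists of sets $H_\bullet\subseteq\mathcal F$ and $H_o\subseteq\mathcal F$ for $o\in O$, together with a pattern on $J$, such that:

1. $H_\bullet$ contains no pair $p,\neg p$.
2. Every disjunction, conjunction, fixed point formula, and variable in $H_\bullet$ satisfies its validity condition with respect to $H_\bullet$ and the items $(\bullet,t)$.
3. If $o\in H_\bullet$, then $H_\bullet=H_o$ and $(\bullet,t)\approx_k(o,t)$ for all $t$.

A **link** from a clause $C$ to a clause $C'$ has a direction (*forward*, *backward*, or *free*) and a pattern on $J\uplus J'$, where $J'$ is a primed copy of $J$. We require:

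1. The pattern restricts to the patterns of $C$ and $C'$.
2. $H_o=H'_o$ and $(o,t)\approx_k(o,t)'$ for all $o$ and $t$.
3. In a forward link, every $\Box t\in H_\bullet$ has a legal move to $t$ in $C'$, and every $\Box^-t\in H'_\bullet$ has a legal move to $t$ in $C$. In a backward link, the same holds with $\Box$ and $\Box^-$ exchanged.

The **clause game** starts with Eve choosing a clause with $s\in H_\bullet$. In each turn Adam makes a request, and Eve answers with a link to the next clause $C'$.

- A request $\Diamond t\in H_\bullet$ needs a forward link with a legal move to $t$ in $C'$.
- A request $\Diamond^-t\in H_\bullet$ needs a backward link with such a move.
- A request $o\in O$ needs a free link with $o\in H'_\bullet$.

A player who cannot move loses. An **$h$-descent** in an infinite play is a sequence of items $(a_i)_{i\ge i_0}$ such that $a_i\ge_h a_{i+1}'$ in link $i$, strictly for infinitely many $i$. Eve wins an infinite play if it has no descent at any level.

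**Theorem 8.2** The formula $s$ is satisfiable if and only if Eve wins the clause game.

**Proof** Suppose $s$ is satisfiable and take an annotation from Lemma 7.2. Each state, together with the named states, induces an ordered clause. Eve walks through the model and answers with the induced links. A descent would give an infinite descending sequence of tuples of ordinals, so she wins.

Now suppose Eve wins. Her strategy gives a tree with a clause at every node and a link to one child per request. Let $U$ be the set of pairs of a node and an item. Applying Lemma 8.1 from the root downward yields a map $f:U\to\mathbb Q^k$ that realizes all patterns of the tree.

For a level $h$, draw an edge between two elements of $U$ if a clause or link of the tree relates them by $\ge_h$. Call the edge strict if the relation is $>_h$. We claim that no path has infinitely many strict edges.

Suppose there is such a path. Along it, $f$ is $\ge_h$-decreasing, strictly infinitely often. Hence the path visits each element of $U$, and so each tree node, finitely often. It moves only between equal or adjacent nodes. Let $v_0$ be the visited node closest to the root. After its last visit to $v_0$, the path enters a child $v_1$ and stays in the subtree of $v_1$. Continuing gives a branch $v_0,v_1,\dots$. Let $a_i$ be the item at the last visit to $v_i$. The tuples $f(v_i,a_i)$ are $\ge_h$-decreasing, strictly infinitely often. Since $f$ realizes the links, this is a descent in a play following Eve's strategy. The claim follows.

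Lemma 7.1 now gives a rank $\rho_h$ on $U$ for every level. Assign the signature $(\rho_1,\dots,\rho_k)$ to each element of $U$. A comparison $\ge_h$ in a pattern implies $\ge_g$ for all $g\le h$. Hence all weak and strict comparisons in the patterns hold for the signatures.

Make the tree a model. Forward and backward links become transitions in their direction, and free links are omitted. A predicate holds at a node if it is in $H_\bullet$. Annotate each node with $H_\bullet$ and the signatures of its items $(\bullet,t)$. The conditions on clauses, links, and requests make the annotation valid.

It remains to make the nominals singletons. Each $o\in O$ holds at some child of the root. By link condition (2), $H_o$ and the signatures of the items $(o,t)$ are the same at all nodes. By clause condition (3), nodes that share a nominal have identical annotations. We identify these nodes. Every transition of the quotient comes from a transition between nodes with the same annotations, so the annotation stays valid. By Lemma 7.2, the quotient satisfies $s$. ∎

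## 9 Threads and the Decision Procedure

Since patterns compare all items, descents can be detected deterministically.

Given a link and an item $a$, let $g\le k$ be greatest such that $a\approx_g b'$ for some item $b$. Call these items $b$ the candidates. We define the **successor** of $a$ as follows, breaking ties in a fixed way.

1. If $g=k$, take any candidate.
2. If $g<k$ and some candidates satisfy $a>_{g+1}b'$, take a $\ge_{g+1}$-greatest one among them. We say that $a$ **falls at level $g+1$**.
3. Otherwise take any candidate. We say that $a$ **rises at level $g+1$**.

A **thread** starts at some item at some time and follows successors. It is **bad** if, for some $h$, it falls infinitely often and rises only finitely often at levels at most $h$.

**Lemma 9.1** An infinite play has a descent if and only if it has a bad thread.

**Proof** A step that neither falls nor rises at a level at most $h$ preserves the first $h$ components. Hence a tail of a bad thread is a descent.

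Conversely, take an $h$-descent with $h$ minimal, and realize the play in $\mathbb Q^k$ by Lemma 8.1. By minimality, the first $h-1$ components of the descent are eventually a fixed tuple $P$. From then on, its $h$-th component $x_i$ is nonincreasing and not eventually constant.

Start a thread on the descent at such a time. We show by induction that it keeps the prefix $P$ and that its $h$-th component $y_i$ satisfies $y_i\ge x_i$. The next item of the descent has prefix $P$, so $g\ge h-1$. If $g\ge h$, then $y_{i+1}=y_i\ge x_{i+1}$. If $g=h-1$, then $x_{i+1}\ne y_i$, and hence $x_{i+1}<y_i$. The thread then falls at level $h$ to the greatest available value below $y_i$, which is at least $x_{i+1}$.

In particular, the thread never rises at a level at most $h$. If it is not bad, $y_i$ eventually has a constant value $y$. The descent eventually drops below $y$, and we start another thread there. If this thread is not bad either, it settles at a value below $y$. After $N+1$ repetitions, some clause would have $N+1$ items with different values. Hence some thread is bad. ∎

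To follow all threads at once, we maintain a bijection from $J$ to the **names** $1,\dots,N$. After a link, every item that is a successor inherits the least name among its predecessors. The remaining names are **reset** and given to the remaining items in a fixed order. A name falls or rises when the item holding it does.

Along a thread, names never increase. So the thread eventually keeps one name, which is not reset again. Conversely, a name that is not reset again follows a thread. By Lemma 9.1, Adam wins an infinite play if and only if there are a name and a level $h$ such that:

- the name is reset, or rises at a level at most $h$, only finitely often, and
- the name falls at a level at most $h$ infinitely often.

This is a Rabin condition with $Nk$ pairs. We use three published results on such games.

1. Deciding whether the Rabin player wins a Rabin game is in NP [7].
2. A Rabin condition with $R$ pairs is recognized by a deterministic parity automaton with $2^{O(R\log R)}$ states and $O(R)$ priorities, the index appearance record [24].
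3. A parity game with $V$ positions and at most $\log V$ priorities can be solved in time polynomial in $V$ [3].

**Theorem 9.2** Consider $\mu$-calculus formulas with converse, of size $n$, alternation depth $d$, and with $\ell$ nominals.

1. Satisfiability is decidable in deterministic time $2^{O((\ell+1)\,d\,n\log n)}$.
2. Unsatisfiability is in nondeterministic time $2^{O((\ell+1)\,n\log n)}$.

**Proof** Let the positions of the clause game also record the names and the events of the last link. Counting sets, patterns, and bijections gives $2^{O(N\log(Nk))}$ positions, and the game can be built within a bound of the same form. Since $\ell,k\le n$, this bound is $2^{O((\ell+1)n\log n)}$. By Theorem 8.2, Adam wins this Rabin game if and only if $s$ is unsatisfiable. The first cited result gives (2).

For (1), take the product with the index appearance record for $R=Nk$. The resulting parity game has $2^{O(Nk\log(Nk))}$ positions and $O(Nk)$ priorities. After adding dummy positions within the same bound if necessary, the third cited result applies. ∎

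**Corollary 9.3** Satisfiability in each of $\mathsf L_{\rm alt}$, $\mathsf L_{\rm conv}$, and $\mathsf L_{\rm nom}$ has deterministic worst-case time complexity $2^{\Theta(n\log n)}$. The same holds for every class of formulas of Section 2 that contains one of these logics and has bounded alternation depth and a bounded number of nominals.

**Proof** By Theorems 6.2 and 9.2 (1). ∎

## 10 Remaining Cases

For the $\mu$-calculus with unbounded alternation, our results leave deterministic time between $2^{\Omega(n\log n)}$ and $2^{O(dn\log n)}$. Theorem 9.2 (2) indicates that the method of Section 6 cannot raise the lower bound. Hardness for a larger deterministic time class, under polynomial-time reductions of linear size, would place that class inside $\mathrm{NTIME}(2^{O(n\log n)})$.

Our lower bounds use least fixed points over boxes, that is, eventualities that must be fulfilled on all paths. They therefore do not apply to K\* or PDL with nominals, the setting of the question that closes [13]. Nguyen [17] gives an exponential-time tableau procedure for that setting. We do not determine there, or for the logics of this paper, the optimal dependence on an unbounded number of nominals.
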